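# A CRITICAL DESIGN AND A CRITICAL TAIL FOR GENERALIZED CROSS-VALIDATION OF THE MINIMAX SPLINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speckman's minimax spline of order $q$ is studied with its smoothing parameter chosen by unconstrained generalized cross-validation. The design points are quantiles of a continuous positive density $p$, the errors are i.i.d. with finite variance, and the response function has a nonzero square integrable $q$th derivative. Whether the risk is asymptotically that of the best smoothing parameter depends on $\Delta=\int p^{q+1/2}/\min p^{q-1/2}$. If $\Delta$ is below an explicit constant $\kappa_q>1$, efficiency holds for every error law. If $\Delta>\kappa_q$, it holds if and only if $P(|\varepsilon|>t)=o(t^{-4+2/(2q+1)})$, and the risk can tend to zero arbitrarily slowly. For $\Delta=\kappa_q$ the tail condition is shown only to be sufficient. Constrained cross-validation needs no more than a finite variance on any of these designs.

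*Key words and phrases.* Cross-validation, heavy tails, leverage, nonparametric regression, splines.

## 1. The model.

The observations are

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are independent copies of a variable $\varepsilon$ with mean zero and variance $0<\sigma^2<\infty$. The function $f$ belongs to the Sobolev space $W^q$ on $[0,1]$, and $\mathscr F_{q,\alpha}=\{f:\|f^{(q)}\|\le\alpha\}$, with $\|\cdot\|$ the $L^2$ norm. The design is $x_i=G(t_i)$, $t_i=(2i-1)/2n$, where $G$ is the quantile function of a continuous positive density $p$ on $[0,1]$. Put $r=1/(2q+1)$.

Speckman (1985) found a family of splines $\hat f_\gamma$, $\gamma>0$, which contains the minimax linear estimator on every $\mathscr F_{q,\alpha}$ for the loss

$$T(\gamma)=n^{-1}\sum_i(\hat f_\gamma(x_i)-f(x_i))^2 .$$

He chose $\gamma$ by the generalized cross-validation (GCV) of Craven and Wahba (1979) and proved that

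$$ET(\hat\gamma)\big/\inf_\gamma ET(\gamma)\to1 \tag{1.1}$$

when $\|f^{(q)}\|>0$. His theorem has two restrictions. The errors are normal, and the search is confined to a preassigned interval $n^r[\delta^*,\delta^{**}]$ around the optimum. He remarked that normality was probably unnecessary, and he left the unconstrained search as an open problem.

Later work relaxed these restrictions for related smoothers. Li (1986) proved efficiency of the loss, in probability, for unconstrained GCV in ridge regression and spline smoothing with normal errors. Li (1987) replaced normality by higher moment conditions for discrete families. For criteria of Mallows' type, risk bounds were given by Kneip (1994) with sub-Gaussian errors and by Baraud (2000) with moments of order above four. All of these are sufficient conditions. I know of no earlier necessary condition for (1.1).

This paper determines how far the two restrictions can be removed together. Define

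$$\omega(\theta)=\Big(\sum_{l\in\mathbb Z}(\theta+2\pi l)^{-2q}\Big)^{-1/2},\qquad \kappa_q=\frac{\langle\omega^2\rangle^{1/2}}{\langle\omega\rangle},\qquad \Delta=\frac{\int_0^1p^{q+1/2}}{\min p^{q-1/2}},$$

where $\langle\cdot\rangle$ is the mean over $0\le\theta\le\pi$. Thus $\kappa_1=\pi/\sqrt8\approx1.11$ and $\kappa_2\approx1.29$, while $\Delta=1$ for equal spacing. Theorem 4.1 shows that, for unconstrained GCV, (1.1) holds for every error law if $\Delta<\kappa_q$. If $\Delta>\kappa_q$, it holds if and only if

$$P(|\varepsilon|>t)=o(t^{-(4-2r)}),\qquad t\to\infty. \tag{1.2}$$

For example, take cubic splines ($q=2$), a linear design density, and Student errors with three degrees of freedom. If the larger end value of $p$ is $1.3$ times the smaller, GCV is efficient and its risk is of order $n^{-4/5}$. If the ratio is $1.4$, its risk is of exact order $n^{-1/2}$.

The reason is that one error $\varepsilon_i$ much larger than $\sqrt n$ dominates the GCV function. The function then reduces to $\varepsilon_i^2$ times a diagonal element of a known matrix. This element is close to one under heavy smoothing. Where the design is sparse it may fall below one near interpolation, and GCV then reproduces the outlier. Andrews (1991) observed that unequal leverages can spoil GCV for heteroscedastic errors, and Wahba and Wang (1995) studied the chance that GCV interpolates normal data. The single large summand is also familiar from the theory of large deviations.

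Section 2 collects bounds on the spline basis. Section 3 computes the leverages at all bandwidths and locates the critical design. The risk is treated in Section 4, and Section 5 carries the lower bound over to the ordinary smoothing spline.

## 2. The spline basis and the smoother matrix.

Throughout, $n$ is sufficiently large, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants depending only on $q$ and $p$ unless otherwise stated. The gaps between design points lie between $c/n$ and $C/n$.

Let $\Omega$ be the symmetric matrix defined by

$$\mathbf v'\Omega\mathbf v=\min\{\|f^{(q)}\|^2:\ f(x_i)=v_i\text{ for all }i\}.$$

Its eigenvalues are $0=\lambda_1=\dots=\lambda_q<\lambda_{q+1}\le\dots\le\lambda_n$. Its orthonormal eigenvectors, interpolated by natural splines $\varphi_k$, form the basis of Demmler and Reinsch (1975). Write $\mathbf f=(f(x_i))$ and $\beta_k=\sum_i f(x_i)\varphi_k(x_i)$, so that $\sum\lambda_k\beta_k^2\le\|f^{(q)}\|^2$. Set

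$$g_k=\min\{1,\sqrt{\gamma\lambda_k}\},\qquad d_k=1-g_k,\qquad \bar g=n^{-1}\sum g_k .$$

The fitted values of $\hat f_\gamma$ are $A\mathbf Y$, where $A=A(\gamma)$ has these eigenvectors and the eigenvalues $d_k$. Up to a factor $n$, the GCV function is

$$V(\gamma)=\mathbf Y'W\mathbf Y,\qquad W=W(\gamma)=(I-A)^2/\bar g^2 .$$

The matrix $W$ is constant on each side of $\Gamma=[1/\lambda_n,1/\lambda_{q+1}]$. The *unconstrained* choice $\hat\gamma$ is the smallest minimizer of $V$ in $\Gamma$. It minimizes $V$ over all $\gamma>0$.

**Lemma 2.1.** *Suppose an interval $I$ of length at most $C_0N/n$ contains $N\ge q$ consecutive design points. Then, with $C$ depending also on $C_0$,*

$$\sup_If^2\le C\Big\{N^{-1}\sum_{x_j\in I}f(x_j)^2+(N/n)^{2q-1}\int_I(f^{(q)})^2\Big\}.$$

*Proof.* The second term bounds the squared Taylor remainder on $I$, so it is enough to treat polynomials of degree less than $q$. With $N'=\lfloor N/q\rfloor$, there are $N'$ disjoint sets of the form $\{x_j,x_{j+N'},\dots,x_{j+(q-1)N'}\}$ in $I$. The Lagrange polynomials of each set are bounded on $I$. Apply Lagrange's formula to each set and average.

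Bounds of the first kind in the next lemma are due to Utreras (1983).

**Lemma 2.2.** *For $q<k\le n$, $ck^{2q}\le n\lambda_k\le Ck^{2q}$. For all $i$ and $m$, $\sum_{k\le m}\varphi_k(x_i)^2\le Cm/n$.*

*Proof.* Divide $[0,1]$ into $j=\lfloor(k-1)/q\rfloor\ge k/2q$ equal intervals. Some nonzero $f$ in the span of $\varphi_1,\dots,\varphi_k$ vanishes with its first $q-1$ derivatives at every left endpoint. Taylor's formula gives

$$|\mathbf f|^2\le Cnj^{-2q}\|f^{(q)}\|^2\le Cnj^{-2q}\lambda_k|\mathbf f|^2,$$

which is the lower bound.

For the upper bound, take $k$ disjoint smooth bumps of width $c/k$, centered at every $\lfloor n/k\rfloor$th design point and equal to one on their middle halves. On their span $\|f^{(q)}\|^2\le Ck^{2q}|\mathbf f|^2/n$, and the min-max principle applies.

The last assertion is trivial if $m>n/q$. Otherwise apply Lemma 2.1, with $N=\lfloor n/m\rfloor$, to any $f$ in the span of $\varphi_1,\dots,\varphi_m$ with $|\mathbf f|=1$. This gives $f(x_i)^2\le Cm/n$, and the maximum of $f(x_i)^2$ is the sum in question.

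It is convenient to measure the bandwidth in numbers of design points, by

$$\ell=\ell(\gamma)=(\gamma n^{2q-1})^{1/2q}.$$

Then $\gamma\lambda_k\asymp(k\ell/n)^{2q}$ for $k>q$. Let $K=\#\{k:\gamma\lambda_k\le1\}$, $D=\sum d_k$ and $M=\sum d_k^2$. A dot denotes $\gamma\,d/d\gamma$. All functions to which it is applied are continuous and piecewise smooth.

**Lemma 2.3.** *On $\Gamma$ we have $c\le\ell\le Cn$, $\bar g\ge c$, and*

$$cn/\ell\le M-D^2/n\le M\le D\le K\le Cn/\ell. \tag{2.1}$$

*If $H$ is either $W-I$ or $A^2$, then*

$$\operatorname{tr}H^2+\operatorname{tr}\dot H^2\le Cn/\ell,\qquad |H_{ii}|+|\dot H_{ii}|\le C/\ell. \tag{2.2}$$

*Proof.* The bounds on $\ell$ and $K$ follow from Lemma 2.2. So do $M\ge cn/\ell$ and $\bar g\ge n^{-1}\sum(\lambda_k/\lambda_n)^{1/2}\ge c$.

If $\ell$ exceeds a sufficiently large constant, then $D^2/n\le M/2$. Otherwise $g_k\le C(k/n)^q$, so $g_k\le\bar g/2$ for all $k\le cn$. In that case $M-D^2/n=\sum(g_k-\bar g)^2\ge cn$. This proves (2.1).

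The $k$th eigenvalues of $H$ and $\dot H$ are at most $C(1_{\{k\le K\}}+K/n)$ in absolute value. Now (2.2) follows from (2.1) and the last assertion of Lemma 2.2.

Let $L=nT$, $b=\sum g_k^2\beta_k^2$ and $R=EL=b+\sigma^2M$, and put $R^*=\min_\Gamma R$. Since $b\le\gamma\|f^{(q)}\|^2$, the choice $\gamma=n^r$ shows that $R^*=O(n^r)$ uniformly on $\mathscr F_{q,\alpha}$. To the left of $\Gamma$ we have $R\ge cn\sigma^2$, and to the right $R$ is constant. Hence $R^*=n\inf_{\gamma>0}ET(\gamma)$.

If $f$ is fixed and $\|f^{(q)}\|>0$, then $n^{-1}\sum_{k>q}\beta_k^2$ has a positive limit. On $\Gamma$, therefore, $b\ge\gamma\lambda_{q+1}\sum_{k>q}\beta_k^2$ is at least a constant multiple of $\gamma$. Together with $M\ge c(n/\gamma)^{1/2q}$ this yields

$$R^*\asymp n^r. \tag{2.3}$$

## 3. Leverages and the critical design.

Put

$$a_i=G'(t_i)^{1/2-q}=p(x_i)^{q-1/2},\qquad a_*=\min p^{q-1/2},\qquad j(i)=\min\{i,n+1-i\}.$$

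The average $\bar a_n$ of the $a_i$ tends to $\Delta a_*$. Note that $\omega(\theta)\asymp\theta^q$ on $[0,\pi]$.

Silverman (1984) obtained the asymptotic leverages of the smoothing spline at bandwidths covering many design points. The next lemma also reaches interpolation, where the cardinal spline symbol $\omega$ of Schoenberg (1973) appears.

**Lemma 3.1.** *Let $F$ be continuous with compact support in $[0,\infty)$, and let $\ell_0,\eta>0$. There is a $\Lambda$ such that, whenever $\ell\ge\ell_0$ and $j(i)\ge\Lambda\ell$,*

$$\Big|\sum_kF(\sqrt{\gamma\lambda_k})\varphi_k(x_i)^2-\langle F(\ell^qa_i\omega)\rangle\Big|\le\eta/\ell .$$

*Proof.* If not, the inequality fails along a sequence with $j(i)/\ell\to\infty$, $a_i\to a$ and $\ell\to\ell_\infty\in[\ell_0,\infty]$. Let $\mu_n$ put mass $\ell\varphi_k(x_i)^2$ at $\gamma\lambda_k$. Let $\nu_n$ be $\ell$ times the distribution of $\ell^{2q}a_i^2\omega^2$.

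Fix $z>0$. Then $\int(z+t)^{-1}d\mu_n=\ell[(zI+\gamma\Omega)^{-1}]_{ii}$. After the substitution $y=n(x-x_i)/(\ell G'(t_i))$, the reciprocal of this number is

$$\min\Big\{z\int v^2\,dm_n+a_i^2\int_{I_n}(v^{(q)})^2\,dy:\ v(0)=1\Big\}. \tag{3.1}$$

Here $I_n$ is the image of $[0,1]$, and $m_n$ puts mass $1/\ell$ at each transformed design point.

The reciprocal of $\int(z+t)^{-1}d\nu_n$ is also given by (3.1), with $I_n=\mathbb R$ and with the points replaced by $\ell^{-1}\mathbb Z$. To see this, apply Poisson summation and the Cauchy–Schwarz inequality. They show that the least value of $\int(v^{(q)})^2$ among functions interpolating a square summable sequence on $\mathbb Z$, with Fourier series $\hat v$, is $(2\pi)^{-1}\int_{-\pi}^{\pi}\omega^2|\hat v|^2$. Rescaling and minimizing under $v(0)=1$ gives the assertion.

In both cases $I_n$ eventually contains every bounded interval. Since $G'$ is uniformly continuous and $\ell/n\to0$, in both cases $m_n$ converges vaguely to the same measure $m$. This is Lebesgue measure if $\ell_\infty=\infty$, and $\ell_\infty^{-1}$ times counting measure on $\ell_\infty^{-1}\mathbb Z$ otherwise. We claim that (3.1) tends to

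$$\inf\Big\{z\int v^2\,dm+a^2\int(v^{(q)})^2:\ v\in W^q(\mathbb R),\ v(0)=1\Big\}. \tag{3.2}$$

The upper bound follows by testing with smooth functions of compact support, which are dense in $W^q(\mathbb R)$.

For the lower bound, Lemma 2.1 gives

$$\sup_Iv^2\le C\Big\{\int_Iv^2dm_n+\int_I(v^{(q)})^2\Big\}$$

on all intervals $I\subset I_n$ of a suitable fixed length. The minimizers are therefore locally bounded in $W^q$. Every subsequence has a further subsequence converging locally uniformly, and weakly in $W^q$ on bounded intervals. Summing the last inequality over disjoint intervals shows that the limit belongs to $W^q(\mathbb R)$. Lower semicontinuity proves the claim. The same inequality shows that (3.2) is positive.

Thus $\int(z+t)^{-1}d\mu_n$ and $\int(z+t)^{-1}d\nu_n$ have the same finite limit for every $z>0$. The measures $(1+t)^{-1}\mu_n$ and $(1+t)^{-1}\nu_n$ have bounded mass, and the functions $(1+t)/(z+t)$ span a dense subspace of $C[0,\infty]$. Hence $\int F(\sqrt t)\,d(\mu_n-\nu_n)\to0$, a contradiction.

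Define

$$\psi_1(s)=\langle\min\{1,s\omega\}\rangle,\qquad \psi_2(s)=\langle\min\{1,s\omega\}^2\rangle^{1/2}.$$

Apply Lemma 3.1 with $F(t)=(1-t^2)_+$ and with $F(t)=(1-t)_+$, and average the second result over the design. The $O(\ell)$ excluded indices contribute $O(1/n)$ to this average, by Lemma 2.2. Since $j(i)\ge\Lambda\ell$ implies $1/n\le1/(\Lambda\ell)$, increasing $\Lambda$ gives

$$\big|[(I-A)^2]_{ii}-\psi_2(\ell^qa_i)^2\big|+\Big|\bar g-n^{-1}\sum_h\psi_1(\ell^qa_h)\Big|\le\eta/\ell \tag{3.3}$$

whenever $\ell\ge\ell_0$ and $j(i)\ge\Lambda\ell$.

For small $s$ we have $\psi_2(s)=\psi_1(\kappa_qs)$. The following inequality says that the interpolating end of $\Gamma$ is the most dangerous one. It is the reason that the threshold has a closed form.

**Lemma 3.2.** *For every $s>0$, $\psi_2(s)\ge\psi_1(\kappa_qs)$.*

The proof is in the Appendix.

**Theorem 3.3.** (a) *If $\Delta<\kappa_q$, there are $c,\Lambda>0$ such that $W_{ii}(\gamma)\ge1+c/\ell$ for all $\gamma\in\Gamma$ and all $i$ with $j(i)\ge\Lambda\ell$.*

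(b) *If $\Delta>\kappa_q$, there is a $\delta>0$ such that $W_{ii}(1/\lambda_n)\le(1-\delta)^2$ for at least $\delta n$ indices $i$.*

*Proof.* (a) Choose $\kappa'\in(\Delta,\kappa_q)$ and write $s=\ell^q$. Since $\psi_1$ is concave and increasing,

$$n^{-1}\sum_h\psi_1(sa_h)\le\psi_1(s\bar a_n)\le\psi_1(\kappa'sa_*).$$

By Lemma 3.2, $\psi_2(sa_i)\ge\psi_1(\kappa_qsa_*)$. For $t$ bounded away from zero,

$$t\psi_1'(t)=\langle t\omega1_{\{t\omega<1\}}\rangle\ge ct^{-1/q}.$$

It follows that $\psi_2(sa_i)$ exceeds $n^{-1}\sum\psi_1(sa_h)$ by at least $c/\ell$. As $\psi_2(sa_i)\ge c$, the same is true of their squares. Taking $\eta$ small in (3.3) gives $[(I-A)^2]_{ii}-\bar g^2\ge c/\ell$, and $\bar g\le1$.

(b) Fix $\ell$ so small that $\gamma\le1/\lambda_n$ and $\ell^qa_i\omega\le1$ for all $i$. Then $W(\gamma)=W(1/\lambda_n)$. For any $\eta>0$, (3.3) shows that $W_{ii}$ is within $\eta$ of $(\kappa_qa_i/\bar a_n)^2$ for all but a bounded number of indices. Near a point where $p$ is smallest, this quantity is close to $(\kappa_q/\Delta)^2<1$.

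## 4. The risk of the cross-validated estimator.

**Theorem 4.1.** *In the model of Section 1, let $f\in W^q$ be fixed with $\|f^{(q)}\|>0$, and let $\hat\gamma$ be the unconstrained GCV choice.*

(a) *For every $p$, $T(\hat\gamma)/\inf_\gamma ET(\gamma)\to1$ in probability, and $ET(\hat\gamma)\to0$.*

(b) *If $\Delta<\kappa_q$, or if the errors satisfy (1.2), then (1.1) holds. Moreover, for each $\alpha$,*

$$ET(\hat\gamma)-\inf_\gamma ET(\gamma)=o(n^{r-1})\quad\text{uniformly on }\mathscr F_{q,\alpha}.$$

(c) *If $\Delta>\kappa_q$ and (1.2) fails, then the ratio in (1.1) has upper limit greater than one.*

Part (b) implies that the linear minimax risk is attained asymptotically on every ball, without knowledge of $\alpha$ or $\sigma$.

The theorem rests on an upper and a lower bound. Multiplying the data by a constant does not change $\hat\gamma$, so we take $\sigma=1$ from now on. Put

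$$\tau_n=E[\varepsilon^2\min\{\varepsilon^2,n\}].$$

By dominated convergence, $\tau_n=o(n)$.

**Theorem 4.2.** *Let $\tilde\gamma$ minimize $V$ over $\Gamma'=[\gamma_1,\gamma_2]\subset\Gamma$, and let $R'=\min_{\Gamma'}R$. For every $f$ and every $0<\eta\le1$,*

$$E|L(\tilde\gamma)-R'|\le C\Big\{\eta R'+\frac{R'^2}{n}+\frac{\log n+\tau_n/\ell(\gamma_1)}{\eta}\Big\}.$$

**Remark.** For $\Gamma'=n^r[\delta^*,\delta^{**}]$ we have $\tau_n/\ell(\gamma_1)=o(n^r)$. Thus constrained GCV attains the best risk in its search interval up to $o(n^{r-1})$, for every $p$ and every error law with finite variance. This confirms Speckman's expectation about normality. The failure in Theorem 4.1(c) occurs only when both of his restrictions are dropped.

**Theorem 4.3.** *Suppose $\Delta>\kappa_q$ and $f\in W^q$ is fixed. There are constants $c,C$, depending only on $q$, $p$ and $f$, such that with $\pi_n=E[\varepsilon^2;\varepsilon^2>Cn]$,*

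$$ET(\hat\gamma)\ge c\pi_n\qquad\text{and}\qquad ET(\hat\gamma)\ge\inf_\gamma ET(\gamma)+c\pi_n-o(n^{r-1}).$$

The proofs begin by separating the diagonal of each quadratic form from the rest. Let $Q=V-|\boldsymbol\varepsilon|^2$, which has the same minimizers as $V$. Then

$$Q=b/\bar g^2+\sum_i(W_{ii}-1)\varepsilon_i^2+X_1,\qquad L=b+\sum_i(A^2)_{ii}\varepsilon_i^2+X_2, \tag{4.1}$$

where

$$X_1=2\mathbf f'W\boldsymbol\varepsilon+\sum_{i\ne j}W_{ij}\varepsilon_i\varepsilon_j,\qquad X_2=-2\mathbf f'(I-A)A\boldsymbol\varepsilon+\sum_{i\ne j}(A^2)_{ij}\varepsilon_i\varepsilon_j .$$

Let $S_1$ and $S_2$ be the two diagonal sums in (4.1) minus their means. The mean of $Q$ is $U=(b+M-D^2/n)/\bar g^2$. Lemma 2.3 and the identity $\bar g=1-D/n$ give, on $\Gamma$,

$$U\ge cR,\qquad |U-R|\le CRM/n\le CR\min\{1,R/n\}. \tag{4.2}$$

**Lemma 4.4.** *Let $0<\eta\le1$ and $m>0$.*

(a) *The variable $Z_\eta=\sup_\Gamma(|X_1|+|X_2|-\eta R)_+$ satisfies $EZ_\eta\le C\eta^{-1}\log n$.*

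(b) *There are nonnegative variables $Z'$ and $\rho$ such that $|S_1|+|S_2|\le\eta R+Z'+C\rho n/\ell$ throughout $\Gamma'$, with*

$$EZ'\le\frac{C\,E[\varepsilon^4;\varepsilon^2\le m]}{\eta\,\ell(\gamma_1)},\qquad E\rho=2E[\varepsilon^2;\varepsilon^2>m].$$

*Proof.* Cut the range into $O(\log n)$ blocks, each with endpoints in ratio two, except for a last block which may be shorter. Within a block, $b$, $M$, $R$ and $\ell$ change by bounded factors. If a process $X$ satisfies $EX^2+E\dot X^2\le v$ on a block with left endpoint $\gamma_0$, then

$$\sup X^2\le2X(\gamma_0)^2+2\int\dot X^2\,d\gamma/\gamma .$$

Since $(x-y)_+\le x^2/4y$, it follows that for $y>0$,

$$E(\sup|X|-y)_+\le Cv/y. \tag{4.3}$$

For symmetric $H$, independence gives $E(\sum_{i\ne j}H_{ij}\varepsilon_i\varepsilon_j)^2\le2\operatorname{tr}H^2$. No fourth moment enters here. The eigenvalues of $W$, of $(I-A)A$ and of their dotted versions are at most $Cg_k$ in absolute value. The linear terms and their derivatives therefore have variance at most $Cb$. By (2.2), $X_1$ and $X_2$ satisfy (4.3) with $v$ of the order of $R$. Each block contributes $C/\eta$, which proves (a).

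For (b), split $\varepsilon_i^2$ according to whether it exceeds $m$, and center both parts. By (2.2), the upper parts contribute at most $C\rho n/\ell$, where

$$\rho=n^{-1}\sum_i\varepsilon_i^21_{\{\varepsilon_i^2>m\}}+E[\varepsilon^2;\varepsilon^2>m].$$

The lower parts satisfy (4.3) with $v=Cn\ell^{-2}E[\varepsilon^4;\varepsilon^2\le m]$. Take $y=c\eta n/\ell$ and sum the resulting geometric series over the blocks.

**Lemma 4.5.** *There is an $\eta_0>0$ with the following property. If $\eta\le\eta_0$, $Z\ge0$, and $|Q-U|+|L-R|\le\eta R+Z$ on $\Gamma'$, then*

$$|L(\tilde\gamma)-R'|\le C(\eta R'+R'^2/n+Z).$$

*Proof.* Let $\gamma'$ minimize $R$ on $\Gamma'$, and write $\tilde R=R(\tilde\gamma)\ge R'$. Since $Q(\tilde\gamma)\le Q(\gamma')$,

$$U(\tilde\gamma)\le U(\gamma')+\eta R'+\eta\tilde R+2Z .$$

For small $\eta$, (4.2) first gives $\tilde R\le C(R'+Z)$. Hence $\tilde R\min\{1,\tilde R/n\}\le C(R'^2/n+Z)$. A second use of (4.2) gives $\tilde R\le R'+C(\eta R'+R'^2/n+Z)$. Finally, $|L(\tilde\gamma)-\tilde R|\le\eta\tilde R+Z$.

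*Proof of Theorem 4.2.* It is enough to consider $2\eta\le\eta_0$. Use Lemma 4.4 with $m=n$, and apply Lemma 4.5 with $2\eta$ in place of $\eta$ and

$$Z=Z_\eta+Z'+C\rho n/\ell(\gamma_1).$$

The bound follows because $\tau_n=E[\varepsilon^4;\varepsilon^2\le n]+nE[\varepsilon^2;\varepsilon^2>n]$.

A lower truncation level gives convergence in probability. Take $\Gamma'=\Gamma$ and $m=\log n$ in Lemma 4.4. Then $E(Z_\eta+Z')\le C\eta^{-1}\log n$ and $\rho\to0$ in probability. Since $n/\ell\le CR$, Lemma 4.5 applies with $3\eta$ on an event whose probability tends to one. As $\eta$ is arbitrary,

$$n^{-r}\{L(\hat\gamma)-R^*\}\to0\quad\text{in probability} \tag{4.4}$$

along every sequence of response functions in $\mathscr F_{q,\alpha}$.

*Proof of Theorem 4.3.* Let $i$ be one of the indices in Theorem 3.3(b), and let $\mathbf e_i$ be the $i$th unit vector. Write $\boldsymbol\varepsilon=\varepsilon_i\mathbf e_i+\boldsymbol\varepsilon^{(i)}$ and suppose that

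$$|\mathbf f|+|\boldsymbol\varepsilon^{(i)}|\le\vartheta|\varepsilon_i|, \tag{4.5}$$

where $\vartheta$ is a small constant. The operator norm of $W^{1/2}$ is at most some $C_1$ on $\Gamma$. Therefore $V^{1/2}/|\varepsilon_i|$ is within $C_1\vartheta$ of $W_{ii}^{1/2}$ for every $\gamma$. Comparing $\hat\gamma$ with $1/\lambda_n$ gives

$$|(I-A(\hat\gamma))\mathbf e_i|\le W_{ii}(\hat\gamma)^{1/2}\le1-\delta+2C_1\vartheta .$$

Thus $|A(\hat\gamma)\mathbf e_i|\ge\delta-2C_1\vartheta$. Since $0\le A\le I$,

$$L(\hat\gamma)^{1/2}\ge(\delta-2C_1\vartheta-2\vartheta)|\varepsilon_i|\ge\delta|\varepsilon_i|/2$$

for a suitable choice of $\vartheta$.

Now $|\mathbf f|^2=O(n)$. If $C>2$ is large enough, the events

$$B_i=\{\varepsilon_i^2>Cn,\ |\boldsymbol\varepsilon^{(i)}|^2\le2n\}$$

are disjoint and imply (4.5). The two conditions defining $B_i$ are independent, and the second has probability at least $1/2$. If $B$ is the union of the $B_i$ over the indices of Theorem 3.3(b), then

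$$E[L(\hat\gamma);B]\ge\delta^3n\pi_n/8 .$$

This proves the first inequality.

Also $P(B)\le nP(\varepsilon^2>Cn)\to0$. Since $L\ge0$ and $R^*=O(n^r)$, (4.4) gives $E[L(\hat\gamma);B^c]\ge R^*-o(n^r)$. Adding the two bounds proves the second inequality.

*Proof of Theorem 4.1.* Part (a) follows from (2.3), (4.4), and Theorem 4.2 with $\Gamma'=\Gamma$.

For (b), suppose first that (1.2) holds. Then $P(\varepsilon^2>x)=o(x^{r-2})$, and since $0<r<1$,

$$\tau_n=\int_0^n2xP(\varepsilon^2>x)\,dx+n\int_n^\infty P(\varepsilon^2>x)\,dx=o(n^r).$$

Theorem 4.2 gives the uniform statement, and (2.3) gives (1.1).

Suppose instead that $\Delta<\kappa_q$. By (4.4), it suffices to show that $n^{-r}L(\hat\gamma)$ is uniformly integrable along any sequence in $\mathscr F_{q,\alpha}$. Put

$$J_1=\sum_i\varepsilon_i^2/j(i),\qquad J_2=(n/2-|\boldsymbol\varepsilon|^2)_+,\qquad N(\gamma)=b+(|\boldsymbol\varepsilon|^2+J_2)/\ell .$$

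Then $EJ_1\le C\log n$. Hoeffding's inequality, applied to truncations of the $\varepsilon_i^2$, shows that $EJ_2\to0$. By (2.1), $R\le CN$ on $\Gamma$.

If $j(i)<\Lambda\ell$, then $|W_{ii}-1|\le C/\ell\le C\Lambda/j(i)$. For the other indices Theorem 3.3(a) applies. Hence

$$\sum_i(W_{ii}-1)\varepsilon_i^2\ge c|\boldsymbol\varepsilon|^2/\ell-CJ_1 .$$

Insert this in (4.1) and fix $\eta$ small enough that $\eta R$ can be absorbed. This gives

$$N\le C(Q+J_1+J_2+Z_\eta)\quad\text{on }\Gamma.$$

In the other direction, (2.2) and (4.1) show that both $L$ and $Q$ are at most $CN+Z_\eta$. If $\gamma^*$ minimizes $R$, then $Q(\hat\gamma)\le Q(\gamma^*)$ and $N(\gamma^*)\le CR^*(1+|\boldsymbol\varepsilon|^2/n)$. Combining these facts,

$$L(\hat\gamma)\le CR^*(1+|\boldsymbol\varepsilon|^2/n)+C(J_1+J_2+Z_\eta).$$

The averages $|\boldsymbol\varepsilon|^2/n$ are uniformly integrable, $R^*=O(n^r)$, and the last term has mean $O(\log n)$. This proves (b).

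For (c), suppose the upper limit is at most one. Theorem 4.3 and (2.3) give $\pi_n=o(n^{r-1})$, and so $P(\varepsilon^2>Cn)=o(n^{r-2})$. Since the tail function is monotone, this is (1.2).

**Corollary 4.6.** *Let $\Delta>\kappa_q$ and let $f\in W^q$ be fixed. If $P(|\varepsilon|>t)\asymp t^{-\nu}$ with $2<\nu<4-2r$, then $ET(\hat\gamma)\asymp n^{1-\nu/2}$. For any sequence $u_n\to0$ there is a symmetric error law of variance one for which $ET(\hat\gamma)\ge u_n$ for all large $n$.*

*Proof.* In the first case $\tau_n/n$ and $\pi_n$ are both of order $n^{1-\nu/2}$, which dominates $n^{r-1}$. Apply Theorems 4.2 and 4.3. For the second assertion, the constants in Theorem 4.3 do not depend on the error law, and the law can be chosen so that $\pi_n$ tends to zero as slowly as desired.

## 5. Remarks.

The lower bound is not peculiar to the minimax spline. The ordinary smoothing spline has $A=(I+\gamma\Omega)^{-1}$. Let GCV range over $0\le\gamma\le\infty$, with $A$ and $W$ defined at the endpoints by continuity. If

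$$\frac{\int p^{2q}}{\min p^{2q-1}}>\frac{\langle\omega^4\rangle^{1/2}}{\langle\omega^2\rangle},$$

then the first inequality of Theorem 4.3 holds for this estimator too.

To verify this, note that $W(0)=\Omega^2/(n^{-1}\operatorname{tr}\Omega)^2$. Use Lemma 3.1 with $\ell=1$ and with $F$ equal to $t^2$, and then to $t^4$, on a sufficiently long interval. It shows that, away from the ends of the design, $W_{ii}(0)$ is approximately

$$a_i^4\langle\omega^4\rangle\Big/\Big(\langle\omega^2\rangle\int p^{2q}\Big)^2 .$$

So the conclusion of Theorem 3.3(b) holds for $W(0)$. Since $\lambda_k\ge c\lambda_n$ for $k\ge n/2$, the matrices $W(\gamma)$ are uniformly bounded. Also $0\le A\le I$ and $(I-A)^2\le W$. The argument following (4.5) uses nothing else. The risk of the usual cross-validated smoothing spline can therefore also converge arbitrarily slowly under finite variance. I have not determined its exact critical design.

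When $\Delta=\kappa_q$, Theorem 4.1(b) still shows that (1.2) is sufficient. Whether it is necessary is left open. The sign of $W_{ii}-1$ near the minimum of $p$ then depends on terms that Lemma 3.1 does not resolve.

## APPENDIX

*Proof of Lemma 3.2.* The first step is to show that the distribution of $\omega$ is a mixture of power laws.

The function $\omega^{-2}$ is strictly convex on $(0,2\pi)$ and symmetric about $\pi$. Hence $\omega'>0$ on $(0,\pi)$. Write $\omega^{-2}=\theta^{-2q}+h(\theta)$, where

$$h(\theta)=\sum_{l\ge1}\{(2\pi l+\theta)^{-2q}+(2\pi l-\theta)^{-2q}\}$$

has nonnegative Taylor coefficients. The function $z=\omega^{1/q}$ is analytic with positive derivative on $[0,\pi)$. Its inverse $\theta(z)$ is therefore analytic at each point of $[0,\omega(\pi)^{1/q})$, and near zero it satisfies

$$\theta=z\{1-z^{2q}h(\theta)\}^{-1/2q}.$$

Comparing coefficients recursively shows that the Taylor coefficients of $\theta(z)$ are nonnegative. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its positive radius of convergence. The series for $\theta(z)$ thus converges on the whole interval.

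Consequently, for $\theta$ uniform on $[0,\pi]$, the variable $X=\omega(\theta)/\omega(\pi)$ has distribution function

$$\Phi(t)=\sum_{k\ge1}c_kt^{k/q},\qquad c_k\ge0,\quad0\le t<1. \tag{A.1}$$

Write $\kappa=\kappa_q>1$ and $N_j(t)=E\min\{1,X/t\}^j$ for $j=1,2$. The lemma asserts that

$$\Psi(t)=\log N_2(t)-2\log N_1(t/\kappa)\ge0,\qquad t>0.$$

For $t\ge1$ this is immediate, because

$$N_2(t)=EX^2/t^2=(\kappa EX/t)^2\ge N_1(t/\kappa)^2 .$$

Also $\Psi(0+)=0$. It is therefore enough to show that $\Psi'$ changes sign at most once on $(0,1)$, and only from positive to negative.

Let $\bar\Phi=1-\Phi$ and

$$E_j(t)=E[(X/t)^j;X<t]=\sum_kc_k\frac{k}{k+jq}\,t^{k/q}.$$

Then $N_j=\bar\Phi+E_j$ and $tN_j'=-jE_j$. Hence

$$t\Psi'(t)=2\Big\{\frac{E_1(t/\kappa)}{N_1(t/\kappa)}-\frac{E_2(t)}{N_2(t)}\Big\},$$

which has the sign of

$$\frac{E_1(t/\kappa)}{E_2(t)}\cdot\frac{\bar\Phi(t)}{\bar\Phi(t/\kappa)}-1. \tag{A.2}$$

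The first ratio in (A.2) is the mean of the decreasing sequence $\kappa^{-k/q}(k+2q)/(k+q)$ under weights proportional to the terms of the series $E_2(t)$. Its derivative with respect to $\log t$ is the covariance of that sequence with $k/q$, which is nonpositive.

By (A.1), $t\Phi'(t)/\bar\Phi(t)$ is increasing, so the second ratio decreases as well. Thus (A.2) is decreasing in $t$, and the lemma follows.
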